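# A Short Convergence Proof of the Modified Gauss-Seidel Iteration Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wu gave two convergence theorems for the modified Gauss-Seidel (MGS) method for $Ax-|x|=b$, which uses a splitting $A=M-N$ shifted by a nonnegative diagonal matrix. The first rests on the condition $\|M^{-1}N\|_\infty<1-\|M^{-1}\|_\infty$, and the second on $A-I$ being an $H_+$-matrix. We obtain both from one elementary contraction lemma, which is proved in full. No Neumann series, inverse comparison, regular splitting or spectral radius is used. Solvability becomes a conclusion in both theorems, and the first needs only the nonsingularity of $M$ and the norm condition.

**Keywords:** Absolute value equation · MGS iteration method · Contraction · Weighted maximum norm

## 1 Introduction

Given $A=(a_{ij})\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation asks for $x\in\mathbb R^n$ with

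$$Ax-|x|=b, \tag{1.1}$$

the absolute value being taken entrywise. It is closely tied to the linear complementarity problem [1].

In [2], Edalatpour et al. introduced the generalized Gauss-Seidel (GGS) method for (1.1). In [3], Guo and Wu added a nonnegative diagonal shift $\Omega$ to the splitting and proved two convergence theorems for the resulting MGS method. Their proof of the main theorem, [3, Theorem 1], has three stages: a Neumann series bound based on diagonal dominance, a uniqueness argument and an error estimate. Their $H_+$-matrix theorem, [3, Theorem 2], has a separate proof, which quotes four results on $M$-matrices, $H$-matrices and nonnegative matrices.

In [4], Luo et al. extended the GGS method to $Ax-B|x|=b$ and removed the solvability assumption by a Cauchy sequence argument. Their proofs retain the Neumann series and the $M$-matrix theory. The GGS method under $M$- and $H$-matrix structure is also studied by C.-H. Guo [5], whose proofs we have not been able to compare with ours.

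The proof below writes an MGS step as $y=F(y,x)$, where $x$ is the old iterate and $y$ the new one, and checks that $F$ is a contraction in the pair $(y,x)$. Each theorem then takes one choice of $F$ and one estimate. For the main theorem, that estimate is the one in the last stage of the proof in [3], and the gain is that nothing else is needed, including the diagonal dominance hypothesis. For the $H_+$-matrix theorem, we invert only the diagonal part of the splitting, and this removes all four quoted results.

The underlying ideas are classical. Implicit contractive iterations were studied by Ortega and Rheinboldt [6], and the maximum-type condition in Lemma 1 is of the kind used by Ćirić and Prešić [7] for explicit multistep iterations. Weighted maximum norms are a standard tool for Gauss-Seidel methods [8]. Our contribution is only the resulting short proof of the theorems of [3], with fewer hypotheses.

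Section 2 fixes notation and proves the lemma. Section 3 proves the convergence theorems, Section 4 gives two small examples, and Section 5 concludes.

## 2 Preliminaries

Inequalities and absolute values of vectors and matrices are entrywise, and $e=(1,\dots,1)^T$. For a vector $v>0$, put

$$\|x\|_v=\max_i \frac{|x_i|}{v_i}.$$

Thus $\|x\|_v\le t$ means $|x|\le tv$, and $v=e$ gives $\|x\|_\infty$. For matrices, $\|\cdot\|_\infty$ is the induced norm. The scalar triangle inequality gives $\big||x|-|y|\big|\le|x-y|$.

The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an *$H_+$-matrix* if its diagonal is positive and $\langle A\rangle$ is nonsingular with $\langle A\rangle^{-1}\ge0$. This is the definition used in [3].

The only theorem we quote is Banach's: a map of $\mathbb R^n$ into itself with Lipschitz constant less than $1$ in some norm has exactly one fixed point.

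**Lemma 1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, let $0\le q<1$, and suppose that $F:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ satisfies*

$$\|F(y,x)-F(y',x')\|\le q\max\{\|y-y'\|,\|x-x'\|\} \tag{2.1}$$

*for all $x,x',y,y'$. Then $x=F(x,x)$ has exactly one solution $x^\ast$. For every $x^{(0)}$, the rule $x^{(k+1)}=F(x^{(k+1)},x^{(k)})$ determines exactly one sequence, and*

$$\|x^{(k+1)}-x^\ast\|\le q\,\|x^{(k)}-x^\ast\|. \tag{2.2}$$

*In particular, $x^{(k)}\to x^\ast$.*

*Proof.* The maps $x\mapsto F(x,x)$ and $y\mapsto F(y,x^{(k)})$ are contractions, so $x^\ast$ and each $x^{(k+1)}$ exist and are unique. By (2.1), the errors $d_k=\|x^{(k)}-x^\ast\|$ satisfy

$$d_{k+1}\le q\max\{d_{k+1},d_k\}.$$

If $d_{k+1}>d_k$, this reads $0<d_{k+1}\le qd_{k+1}$, which is impossible. Hence the maximum is $d_k$, and (2.2) follows. ∎

## 3 The MGS Method

Write $A=D-L-U$, where $D$, $-L$ and $-U$ are the diagonal, strictly lower and strictly upper parts of $A$. For a nonnegative diagonal matrix $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$, put

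$$M=\Omega+D-L,\qquad N=\Omega+U.$$

Since $A=M-N$, Eq. (1.1) is equivalent to

$$Mx-|x|=Nx+b. \tag{3.1}$$

The MGS method of [3] is the iteration

$$Mx^{(k+1)}-|x^{(k+1)}|=Nx^{(k)}+b,\qquad k=0,1,2,\dots \tag{3.2}$$

We begin with the main theorem.

**Theorem 1.** *Suppose that $M$ is nonsingular and*

$$\|M^{-1}N\|_\infty<1-\|M^{-1}\|_\infty. \tag{3.3}$$

*Then, for every $b$, Eq. (1.1) has exactly one solution $x^\ast$. For every $x^{(0)}\in\mathbb R^n$, the iteration (3.2) is well defined and converges to $x^\ast$.*

*Proof.* Put $\beta=\|M^{-1}\|_\infty$, $\gamma=\|M^{-1}N\|_\infty$ and

$$F(y,x)=M^{-1}(|y|+Nx+b).$$

Then (3.1) is $x=F(x,x)$, and (3.2) is $x^{(k+1)}=F(x^{(k+1)},x^{(k)})$. Moreover,

$$\|F(y,x)-F(y',x')\|_\infty\le\beta\|y-y'\|_\infty+\gamma\|x-x'\|_\infty. \tag{3.4}$$

So (2.1) holds with $q=\beta+\gamma$, and $q<1$ by (3.3). Apply Lemma 1. ∎

Besides (3.3), [3, Theorem 1] assumes that (1.1) is solvable, that every $a_{ii}>1$, and that $M-I$ is strictly row diagonally dominant. The second assumption makes the triangular matrix $M$ nonsingular, so Theorem 1 contains that result in full. The error bound obtained in its proof is also retained, since (3.4) with $(y,x)=(x^{(k+1)},x^{(k)})$ and $y'=x'=x^\ast$ gives

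$$\|x^{(k+1)}-x^\ast\|_\infty\le\frac{\gamma}{1-\beta}\,\|x^{(k)}-x^\ast\|_\infty .$$

The next statement contains [3, Corollary 1].

**Corollary 1.** *If $A-I$ has positive diagonal entries, $\Omega$ is nonnegative diagonal and (3.3) holds, then the conclusions of Theorem 1 hold.*

*Proof.* The matrix $M$ is triangular with positive diagonal, hence nonsingular. ∎

We now apply the same lemma to $H_+$-matrices. The following is [3, Theorem 2] without its solvability assumption.

**Theorem 2.** *Suppose that $A-I$ is an $H_+$-matrix and $\Omega$ is a nonnegative diagonal matrix. Then, for every $b$, Eq. (1.1) has exactly one solution $x^\ast$. For every $x^{(0)}\in\mathbb R^n$, the iteration (3.2) is well defined and converges to $x^\ast$.*

*Proof.* Put $C=\langle A-I\rangle$ and $v=C^{-1}e$. Since $C^{-1}$ is nonnegative and has no zero row, $v>0$. The diagonal matrix $\Delta=\Omega+D$ has positive diagonal. Since $C=D-I-|L|-|U|$ and $|N|=\Omega+|U|$, we have

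$$I+|L|+|N|=\Delta-C. \tag{3.5}$$

Define

$$F(y,x)=\Delta^{-1}(|y|+Ly+Nx+b).$$

Again (3.1) is $x=F(x,x)$, and (3.2) is $x^{(k+1)}=F(x^{(k+1)},x^{(k)})$. With $t=\max\{\|y-y'\|_v,\|x-x'\|_v\}$, Eq. (3.5) gives

$$|F(y,x)-F(y',x')|\le t\,\Delta^{-1}(I+|L|+|N|)v=t\,(v-\Delta^{-1}e).$$

The vector $v-\Delta^{-1}e$ is therefore nonnegative, and each of its entries is strictly less than the corresponding entry of $v$. So (2.1) holds in the norm $\|\cdot\|_v$ with

$$q=\max_i\Big(1-\frac{1}{(\omega_i+a_{ii})v_i}\Big)\in[0,1). \tag{3.6}$$

Apply Lemma 1. ∎

## 4 Numerical Examples

The following examples are computed exactly, with $\Omega=0$ and arbitrary $b$. They show that neither theorem covers all the cases of the other.

**Example 1.** Let

$$A=\begin{pmatrix}-4&-1\\-4&4\end{pmatrix},\qquad\text{so that}\qquad M^{-1}=\frac14\begin{pmatrix}-1&0\\-1&1\end{pmatrix},\quad M^{-1}N=\frac14\begin{pmatrix}0&-1\\0&-1\end{pmatrix}.$$

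Here $\beta=1/2$ and $\gamma=1/4$, so Theorem 1 applies. Since $a_{11}<1$, neither Theorem 2 nor the theorems of [3] apply. The second row of $M-I$, namely $(-4,3)$, also violates diagonal dominance.

**Example 2.** Let

$$A=\begin{pmatrix}2&-1\\-1&3\end{pmatrix},\qquad\text{so that}\qquad \langle A-I\rangle^{-1}=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

Here $\beta=\gamma=1/2$, so (3.3) fails. Theorem 2 applies with $v=(3,2)^T$, and (3.6) gives the error reduction factor $q=5/6$ in the norm $\|\cdot\|_v$.

## 5 Conclusion

Under either the norm condition (3.3) with $M$ nonsingular, or the condition that $A-I$ is an $H_+$-matrix, the MGS step with a nonnegative diagonal shift can be written as a contraction in the new and old iterates jointly. Unique solvability, well-defined iterates and global linear convergence then follow together from Lemma 1. The two conditions correspond to dividing (3.2) by $M$ and by its diagonal part, respectively. Both are sufficient conditions only, and the choice of an optimal $\Omega$, raised in [3], is not addressed here.
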